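# Exact learning from finitely many states: Recovering the explicit control law with a memory-based model predictive controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory-based real-time model predictive control (MPC) scheme of Schwenkel, Gharbi, Trimpe, and Ebenbauer generates warm starts from the convex hull of past optimization data. It is known to learn the MPC law at states that recur. We ask how many recurrent states are needed to learn the law everywhere. For linear MPC with positive definite weights and polyhedral constraints, imposed directly or through piecewise quadratic penalties, we prove that finitely many suffice, in every dimension and without a constraint qualification. If the controller cycles through these states, one optimizer iteration per sample makes the warm start converge to the MPC law uniformly on a prescribed polytope of feasible states. With twice differentiable barrier functions, in contrast, no finite memory is exact unless the law is affine. We also show that storing additional optimal solutions can destroy exactness.

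## 1 Introduction

A real-time MPC scheme has to apply an input before its optimizer has converged. Schwenkel et al. [1] compensate for this by storing every computed input sequence together with its state and cost. At a new state, they warm start the optimizer with the convex combination of stored data that matches this state and has the least interpolated cost. They prove that this warm start becomes optimal at those points of the limit set $\Omega$ of the trajectory that are interior to the convex hull of the stored states [1, Theorem 6].

The warm start is, however, defined on the whole convex hull. This raises the question studied here: *how large must $\Omega$ be for the controller to learn the MPC law everywhere?* The analysis in [1] proceeds through the value function. A strictly convex function can be recovered by convex interpolation only from a dense set of states, so one might expect that the trajectory has to explore the entire state space. We show that a finite set is enough for the control law.

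**Contributions.** For every strongly convex, piecewise quadratic MPC cost, we construct finitely many states whose optimal solutions make the warm start of [1] coincide with the MPC law. For fixed dimension and conditioning, their number is at most linear in the size of a triangulation of the explicit solution. The construction tolerates errors in the stored data. As a consequence, the unmodified online scheme learns the whole law from a finite limit set, and it does so geometrically if the optimizer converges linearly. We complement this with two impossibility results, for smooth barriers and for unrestricted growth of the memory.

**Related work.** The MPC law of a constrained linear-quadratic problem is piecewise affine [2], [3]. It has been approximated by interpolating optimal inputs on recursively generated simplices [4], on Delaunay tessellations [5], and, closest to the rule considered here, on the facets of a polyhedral approximation of the value function [6]. These methods aim at a prescribed positive tolerance or at stability. The recent memory bounds for warm starts in [7] concern general smooth parametric problems and, for a fixed iteration budget, diverge as the tolerance tends to zero. Our memory does not depend on the tolerance.

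Exact finite representations are available if other information is stored, such as active sets and their affine laws [2], [8]. Convex liftings and inverse parametric optimization [9], [10] also represent piecewise affine laws through polyhedra, but they design an auxiliary objective for this purpose. In [1], the height of each data point is its actual MPC cost, and only its location can be influenced.

If the value function were a single quadratic, choosing these locations would be the conforming Delaunay problem. For this problem, see [11], [12] in the plane and [13], [14] in three dimensions. We borrow from [13], [14] the idea of protecting low-dimensional faces by empty neighborhoods. Those constructions use a single Euclidean metric, whereas the Hessian of an MPC value function changes between regions and its gradient may jump. We handle this by an exchange argument in which each simplex carries its own metric. To our knowledge, the existence of an exact finite memory for the rule of [1] has not been considered before.

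**Outline.** Section 2 states the problem, and Section 3 constructs the memory. Section 4 treats online learning and its limitations, and Section 5 concludes. Auxiliary proofs are given in Appendix A.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\operatorname{conv}$ and $\operatorname{aff}$ denote convex and affine hulls. Simplices are closed, and a triangulation includes all their faces. The *carrier* of a point is the smallest simplex containing it. We write $\lambda_a(x)$ for the barycentric coordinate of $x$ at the vertex $a$, which is zero if $a$ is not a vertex of the carrier. The coordinates in decreasing order are $d_0(x)\ge d_1(x)\ge\dots$, and $\alpha(x)$ is the smallest positive one.

## 2 Problem setting: Learning beyond the limit set

### 2.1 Memory-based MPC framework

Consider the system $x(k+1)=Ax(k)+Bu(k)+w(k)$ with state $x(k)\in\mathbb R^n$ and external signal $w(k)$. Let $J_N(U,x)$ be the predicted cost of the input sequence $U$ from the state $x$, with the value $+\infty$ if a hard constraint is violated. Its minimum over $U$ is $J_N^*(x)$, and its minimizer is $U^*(x)$.

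A data set $\mathcal D$ is a finite collection of triples $(U_i,x_i,J_i)$ with $J_i=J_N(U_i,x_i)<\infty$. The *spatial warm start* of [1] is $\Psi_{\rm sw}(x,\mathcal D)=\sum_i\pi_iU_i$, where $\pi$ solves

$$J_N^{\rm a}(x,\mathcal D)=\min\Big\{\sum_i\pi_iJ_i:\ \pi\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_ix_i=x\Big\}.\tag{1}$$

Our results hold for every choice among the solutions of (1). For convex $J_N$, Jensen's inequality gives $J_N(\Psi_{\rm sw}(x,\mathcal D),x)\le J_N^{\rm a}(x,\mathcal D)$.

At time $k$, the controller applies the first input $u(k)$ of $U(k)$ and computes $U(k+1)$ for the predicted state $\xi_k=Ax(k)+Bu(k)$. It starts from the cheaper of the spatial warm start and a temporal warm start, which is typically a shift of $U(k)$. It then performs at least one optimizer update $\Psi_{\rm o}$ and adds the result to $\mathcal D(k)$. As in [1], we assume that at every pair of finite cost,

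$$J_N(\Psi_{\rm o}(U,x),x)\le J_N(U,x)-\gamma(U,x),\tag{2}$$

where $\gamma\ge0$ is continuous and vanishes only at optimal pairs.

**Assumption 1.** The domain of $J_N$ is a finite union of polyhedra, on each of which $J_N$ is quadratic. For some $\mu>0$, the function $J_N(U,x)-\mu\|(U,x)\|^2$ is convex. The set $\mathcal X\subset\mathbb R^n$ is a full-dimensional polytope on which $J_N^*$ is finite.

This covers quadratic costs with positive definite state and input weights, combined with hard polyhedral constraints or convex piecewise quadratic penalties.

We use the following known fact (see [2] for quadratic programs and [3] for the general case). Under Assumption 1, the unique minimizer $U^*$ is continuous and piecewise affine on $\mathcal X$, and $J_N^*$ is continuous and piecewise quadratic, both with finitely many polyhedral pieces. Moreover, $J_N^*-\mu\|\cdot\|^2$ is convex, because partial minimization preserves convexity.

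By refining the pieces, we obtain a triangulation $\mathcal T$ of $\mathcal X$ such that $U^*$ is affine and $J_N^*$ is quadratic on every simplex. Let $T$ be the number of its $n$-simplices, $D$ their longest edge, and $h$ their smallest altitude. Choose $M$ such that the quadratic part of $J_N^*$ on each of them is at most $M\|\cdot\|^2$, and set

$$\kappa=\frac Dh\sqrt{\frac M\mu}\ \ge 1 .$$

### 2.2 Problem formulation and main idea

**Definition 2.** A finite set $S$ with $\operatorname{conv}S=\mathcal X$ is an *exact memory* if the data set $\mathcal D=\{(U^*(s),s,J_N^*(s)):s\in S\}$ satisfies $\Psi_{\rm sw}(x,\mathcal D)=U^*(x)$ for all $x\in\mathcal X$.

The vertices of $\mathcal T$ need not form an exact memory, since (1) may combine states from different regions. Inserting further states can remove such combinations, but it can also create new ones (Section 4.3).

By linear programming duality, all entries used in a solution of (1) minimize $J_i-p^\top x_i$ for a common vector $p$. We therefore seek a set $S$ such that, for every $p$, all near-minimizers of $J_N^*(s)-p^\top s$ over $S$ lie in one simplex.

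To find it, we remove a thin neighborhood of each face of $\mathcal T$ while keeping the face itself. The neighborhoods are shaped so that, near a face, one can choose the direction away from the face independently of the position along it and of the distance from it. This lets us put the neighborhoods back, one dimension at a time, without changing the carrier of a near-minimizer.

## 3 Constructing an exact finite memory

### 3.1 A sampling set based on protected faces

In this subsection, we divide $J_N^*$ by $MD^2$, multiply the state by $\sqrt{\mu/(MD^2)}$, and call the resulting value function $V$. On the direction space of a simplex $\sigma$, the quadratic part of $V$ is a squared Euclidean norm $\|\cdot\|_\sigma^2$. These norms agree on common faces because $V$ is continuous. After the scaling:

- $V-\|\cdot\|^2$ is convex, and hence $\|v\|\le\|v\|_\sigma$.
- Each simplex $\sigma$ has diameter at most $1$ in $\|\cdot\|_\sigma$.
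- The functions $\lambda_a$ and $d_j$ are $\kappa$-Lipschitz on $\mathcal X$, and so are the affine extensions of the coordinates of $\sigma$ to $\operatorname{aff}\sigma$.

Let $\tau\in\mathcal T$ have dimension less than $n$. Let $\mathcal Y_\tau$ be the set of nonnegative vectors $y$, indexed by the vertices outside $\tau$, whose support spans a simplex $\sigma\in\mathcal T$ together with $\tau$. For a vertex $b$ of $\sigma$ outside $\tau$, let $\nu_b$ be $b$ minus its $\|\cdot\|_\sigma$-orthogonal projection onto $\operatorname{aff}\tau$. This vector does not depend on $\sigma$, since the norms agree on the face spanned by $\tau$ and $b$. For $z\in\operatorname{aff}\tau$ and $y\in\mathcal Y_\tau$, define

$$[z,y]=z+\sum_by_b\nu_b,\qquad t(y)=\Big\|\sum_by_b\nu_b\Big\|_\sigma,\qquad \delta(z)=\min_{a\text{ vertex of }\tau}\lambda_a(z),$$

where the coordinates are extended affinely. In $\operatorname{aff}\sigma$, the point $[z,y]$ has coordinate $y_b$ at $b$, and the properties above give

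$$y_b\le\kappa\, t(y),\qquad t(y)\le n\max_by_b,\qquad|\lambda_a([z,y])-\lambda_a(z)|\le\kappa\, t(y).\tag{3}$$

The *open star* of $\tau$ consists of the points of $\mathcal X$ with positive coordinates at all vertices of $\tau$. Each such point $x$ equals $[z,y]$ with $y_b=\lambda_b(x)$, where $z$ is its projection onto $\operatorname{aff}\tau$ in the norm of its carrier.

With $\theta=(16n\kappa)^{-2}$, define

$$\mathcal W_\tau=\Big\{[z,y]:t(y)<\frac{\delta(z)}{8\kappa}\Big\},\qquad \mathcal N_\tau=\big\{[z,y]:0<t(y)<\theta\,\delta(z)\big\}\subset\mathcal W_\tau,$$

$$\Sigma_j=\mathcal X\setminus\bigcup_{j\le\dim\tau<n}\mathcal N_\tau,\qquad j=0,\dots,n .$$

Thus $\Sigma_0\subset\dots\subset\Sigma_n=\mathcal X$. The memory will be a finite subset of $\Sigma_0$.

Given $p\in\mathbb R^n$, let $x^*$ minimize $V(x)-p^\top x$ over $\mathcal X$, let $\sigma^*$ be its carrier, and put $\varphi(x)=V(x)-V(x^*)-p^\top(x-x^*)$. Strong convexity on $\mathcal X$ and stationarity within $\sigma^*$ yield

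$$\varphi(x)\ge\|x-x^*\|^2\ \text{ on }\mathcal X,\qquad \varphi(x)=\|x-x^*\|^2_{\sigma^*}\ \text{ on }\sigma^*.\tag{4}$$

Neither relation requires $V$ to be differentiable across faces.

**Lemma 3.** *Let $\dim\tau=j<n$ and $t(y)<\delta(z)/(8\kappa)$.*

*(i) The point $[z,y]$ lies in $\mathcal X$, and its carrier is spanned by $\tau$ and the support of $y$. Its coordinates exceed $7\delta(z)/8$ at the vertices of $\tau$ and are less than $\delta(z)/8$ elsewhere.*

*(ii) Whether $[z,y]\in\Sigma_{j+1}$ depends only on the ray $\{ry:r>0\}$, and it holds if $y=0$. Moreover, $[z,y]\in\Sigma_j$ if and only if $[z,y]\in\Sigma_{j+1}\setminus\mathcal N_\tau$.*

*(iii) We have $\varphi([z,y])=\varphi(z)+t(y)^2-2\beta(y)$, where $\beta$ is positively homogeneous and does not depend on $z$.*

**Lemma 4.** *(i) Each $\Sigma_j$ is compact and contains the vertices of $\mathcal T$.*

*(ii) On $\Sigma_0$, we have $\alpha(x)\ge\alpha_0:=(\theta/2n)^n/(n+1)$.*

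*(iii) The minimum $m_j$ of $\varphi$ over $\Sigma_j$ satisfies $\sqrt{m_j}\le4n\theta\, d_j(x^*)$.*

Both lemmas are proved in Appendix A. They lead to the central geometric result.

**Theorem 5.** *Under Assumption 1, there are $\varepsilon_0>0$ and a set $S\subset\mathcal X$, containing the vertices of $\mathcal T$, such that*

$$|S|\le(16n\kappa)^{13n^2}\,T$$

*and the following holds for every $p\in\mathbb R^n$. Each $s\in S$ with*

$$J_N^*(s)-p^\top s\le\min_{s'\in S}\big(J_N^*(s')-p^\top s'\big)+\varepsilon_0\tag{5}$$

*belongs to the carrier of the minimizer of $J_N^*(x)-p^\top x$ over $\mathcal X$.*

*Proof.* We work in the scaled variables and fix $p$. Put $\eta=n\kappa\theta=1/(256n\kappa)$. Call $x$ *$j$-good* if $x\in\Sigma_j$, its carrier has dimension at least $j$, and

$$\varphi(x)\le m_j+4^{j-n}\theta^2\alpha(x)^2 .$$

*Step 1) Good points are close to $x^*$.* Let $x$ be $j$-good, and write $d=d_j(x^*)$. We have $0<\alpha(x)\le d_j(x)\le d+\kappa\|x-x^*\|$. Hence (4) and Lemma 4(iii) give

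$$\|x-x^*\|\le4n\theta d+\theta d+\kappa\theta\|x-x^*\|.$$

Since $\kappa\theta\le1/256$, it follows that

$$\|x-x^*\|\le6n\theta d.\tag{6}$$

The coordinates of $x$ and $x^*$ therefore differ by at most $6\eta d$. Also $d>0$, since otherwise $x=x^*$ and $d_j(x)=0$.

*Step 2) If $x$ is $j$-good and its carrier has dimension greater than $j$, then some $(j+1)$-good point has the same carrier.* If $m_{j+1}=m_j$, we can take $x$ itself. Otherwise, let $\hat x$ minimize $\varphi$ over $\Sigma_{j+1}$. Then $\hat x\notin\Sigma_j$, so $\hat x=[\hat z,\hat y]\in\mathcal N_\tau$ for a face $\tau$ of dimension $j$. Since $\varphi(\hat x)<m_j$, the point $\hat x$ also satisfies (6).

We first place both points in $\mathcal W_\tau$. By Lemma 3(i), the coordinates of $\hat x$ at the vertices of $\tau$ are at least $d_j(\hat x)\ge(1-6\eta)d$. Further, $t(\hat y)\le2\theta d_j(\hat x)\le3\theta d$, so its other coordinates are at most $3\eta d$. The coordinates of $x$ and $\hat x$ differ by at most $12\eta d$. Both points thus have coordinates at least $(1-18\eta)d$ at the vertices of $\tau$ and at most $15\eta d$ elsewhere.

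In particular, $x=[z,y]$ lies in the open star of $\tau$. By (3),

$$t(y),\,t(\hat y)\le15n\eta d<\frac d{16\kappa},\qquad\delta(z),\,\delta(\hat z)\ge(1-18\eta)d-\frac d{16}\ge\frac d2 .$$

Hence Lemma 3 applies to every $[z',y']$ with $z'\in\{z,\hat z\}$ and $t(y')<d/(16\kappa)$.

We now exchange the directions of the two points. We have $\hat y\ne0$ because $\hat x\in\mathcal N_\tau$, and $y\neq0$ because $x\notin\tau$. Write $y=r\omega$ and $\hat y=\hat r\hat\omega$ with $r=t(y)$ and $\hat r=t(\hat y)$, and put

$$c=\beta(\omega),\qquad\hat c=\beta(\hat\omega),\qquad E=4^{j-n}\theta^2\alpha(x)^2 .$$

From $\alpha(x)\le\kappa r$ we get $E\le r^2/2$. Since $x\in\Sigma_j$, we also have $r\ge\theta\delta(z)$. By Lemma 3(ii), the points $[z,0]$ and $[z,r\hat\omega]$ belong to $\Sigma_j$, so their values are at least $\varphi(x)-E$. Lemma 3(iii) turns this into

$$r^2-2rc\le E,\qquad 2r(\hat c-c)\le E.\tag{7}$$

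The first inequality gives $c\ge r/4$.

Again by Lemma 3(ii), the points $[\hat z,r'\hat\omega]$ and $[\hat z,r'\omega]$ belong to $\Sigma_{j+1}$ for $0<r'<d/(16\kappa)$. Optimality of $\hat x$ along the first family gives $\hat r=\hat c$, and comparison with $[\hat z,\hat r\omega]$ gives $\hat c\ge c$. Therefore $\hat r\ge r/4$.

Let $x'=[\hat z,\hat r\omega]\in\Sigma_{j+1}$. By Lemma 3(i), it has the same carrier as $x$, and the smallest positive coordinates of both points occur outside $\tau$. Thus $\alpha(x')=(\hat r/r)\alpha(x)$. The second inequality in (7) yields

$$\varphi(x')-m_{j+1}=2\hat r(\hat c-c)\le\frac{\hat r}rE=\frac r{\hat r}\,4^{j-n}\theta^2\alpha(x')^2\le4^{j+1-n}\theta^2\alpha(x')^2 .$$

Hence $x'$ is $(j+1)$-good.

*Step 3) Near-minimizers over $\Sigma_0$ lie in $\sigma^*$.* Put $\varepsilon=4^{-n}\theta^2\alpha_0^2$. Let $x\in\Sigma_0$ satisfy $\varphi(x)\le m_0+\varepsilon$, and let its carrier $\sigma$ have dimension $j$. By Lemma 4(ii), $x$ is $0$-good. Applying Step 2 a total of $j$ times gives a $j$-good point $x'$ with carrier $\sigma$. By Step 1, with $d=d_j(x^*)$, every vertex $a$ of $\sigma$ satisfies

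$$\lambda_a(x^*)\ge\lambda_a(x')-6\eta d\ge d_j(x')-6\eta d\ge(1-12\eta)d>0 .$$

Thus $\sigma\subset\sigma^*$.

*Step 4) Passing to a finite set.* Parametrize each simplex $\sigma\in\mathcal T$ by all but one of its coordinates, and divide the parameter space into cubes of side $\Delta=\varepsilon/(4n)$. From each cube, select one point of $\Sigma_0$ with carrier $\sigma$, if there is one. The resulting set $S$ contains all vertices and does not depend on $p$.

Let $x_0$ minimize $\varphi$ over $\Sigma_0$. By Step 3, $x_0\in\sigma^*$. Some $s\in S$ has the same carrier and satisfies $\|s-x_0\|_{\sigma^*}\le n\Delta$. By (4) and the diameter bound,

$$\min_S\varphi\le m_0+2n\Delta=m_0+\varepsilon/2 .$$

Step 3 therefore applies to every point of $S$ whose value is within $\varepsilon/2$ of $\min_S\varphi$. This proves the assertion about (5), with $\varepsilon_0=MD^2\varepsilon/2$ in the original units.

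Finally, $|S|\le2^{n+1}T(1+1/\Delta)^n\le T(8/\Delta)^n$. With $K=16n\kappa$, we have

$$8/\Delta=32n(n+1)^2(4n)^{2n}K^{4n+4}\le K^{6n+7}\le K^{13n}.\qquad\square$$

### 3.2 Exactness of the spatial warm start

From now on, we use the original units and take $S$ and $\varepsilon_0$ from Theorem 5. The *suboptimality* of a data entry is $J_i-J_N^*(x_i)$.

**Theorem 6.** *Let Assumption 1 hold. Suppose that all states in $\mathcal D$ belong to $S$, and that every $s\in S$ has an entry of suboptimality at most $e\le\varepsilon_0$. Then*

$$\sup_{x\in\mathcal X}\|\Psi_{\rm sw}(x,\mathcal D)-U^*(x)\|\le\sqrt{e/\mu}.$$

*In particular, $S$ is an exact memory.*

*Proof.* For $x\in\mathcal X$, the linear program (1) is feasible and bounded. Let $\pi$ be a solution. By complementary slackness, there is a vector $p$ such that every entry with $\pi_i>0$ minimizes $J_i-p^\top x_i$ over $\mathcal D$. For such an entry,

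$$J_N^*(x_i)-p^\top x_i\le J_i-p^\top x_i\le\min_{s\in S}\big(J_N^*(s)-p^\top s\big)+e .$$

Its suboptimality is therefore at most $e$, and strong convexity gives $\|U_i-U^*(x_i)\|\le\sqrt{e/\mu}$. By Theorem 5, all these states lie in one simplex, on which $U^*$ is affine. Consequently,

$$\Psi_{\rm sw}(x,\mathcal D)-U^*(x)=\sum_i\pi_i\big(U_i-U^*(x_i)\big),$$

and the bound follows. $\square$

The states of $S$ do not have to be hit exactly. The next result, proved in Appendix A, bounds the error in terms of the perturbation of the data.

**Corollary 7.** *Let Assumption 1 hold. For each $r>0$, there are $C,\zeta_0>0$ with the following property for all $\zeta\le\zeta_0$. Suppose that all stored states lie in $\mathcal X$ within distance $\zeta$ of $S$, and that every $s\in S$ is within distance $\zeta$ of an entry of suboptimality at most $\zeta$. Then $\|\Psi_{\rm sw}(x,\mathcal D)-U^*(x)\|\le C\sqrt\zeta$ for all $x\in\mathcal X$ at distance at least $r$ from the boundary of $\mathcal X$.*

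## 4 Leveraging a finite limit set in real-time MPC

### 4.1 Learning the law on the whole polytope

Following [1, Remark 7], we initialize $\mathcal D(0)$ with arbitrary inputs of finite cost at the vertices of $\mathcal X$.

**Theorem 8.** *Consider the scheme of Section 2.1 under Assumption 1 and (2), with any temporal warm start. Suppose that $\xi_k\in S$ for all $k$ and that every point of $S$ occurs infinitely often, so that the limit set of $(\xi_k)$ is $\Omega=S$. Then*

$$\lim_{k\to\infty}\ \sup_{x\in\mathcal X}\|\Psi_{\rm sw}(x,\mathcal D(k))-U^*(x)\|=0 .$$

*Suppose, in addition, that each optimizer update multiplies the suboptimality by at most $q<1$, and put $e_0=\max_{s\in S}\big(J_N^{\rm a}(s,\mathcal D(0))-J_N^*(s)\big)$. Once every point of $S$ has been visited $\ell\ge1$ times, with $q^\ell e_0\le\varepsilon_0$, the supremum is at most $\sqrt{q^\ell e_0/\mu}$.*

*Proof.* *Step 1) Convergence on $S$.* Fix $s\in S$. Let $W_\ell$ be the warm start selected at its $\ell$th visit, and let $a_\ell$ be the cost stored at that visit. Put $a_0=J_N^{\rm a}(s,\mathcal D(0))$. Earlier data remain available in (1), and the cheaper warm start is selected. Hence

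$$J_N^*(s)\le a_\ell\le J_N(W_\ell,s)-\gamma(W_\ell,s),\qquad J_N(W_\ell,s)\le a_{\ell-1}.$$

It follows that $\gamma(W_\ell,s)\to0$. The $W_\ell$ lie in a compact sublevel set of $J_N(\cdot,s)$, and each cluster point is optimal by continuity of $\gamma$. Since $J_N$ is continuous on its domain, $a_\ell\to J_N^*(s)$. Under the additional hypothesis, induction gives $a_\ell-J_N^*(s)\le q^\ell e_0$.

*Step 2) Convergence on $\mathcal X$.* Since $S$ is finite, Theorem 6 eventually applies, with $e\to0$ in the first case and $e=q^\ell e_0$ in the second. $\square$

Only the cheapest entry at each state has to be retained, so the scheme needs $|S|$ memory slots. The value function is not learned: strict convexity implies that $J_N^{\rm a}(x,\mathcal D(k))-J_N^*(x)$ stays bounded away from zero at every $x\in\mathcal X\setminus S$.

**Remark 9.** If $A$ is invertible, the trajectory in Theorem 8 can be generated by a bounded signal $w$. Let $s_k$ cycle through $S$, and choose $x(0)$ and $w$ such that $x(k)=A^{-1}(s_k-Bu(k))$. This is causal because $u(k)$ is computed at time $k-1$. For arbitrary $A$, the same cycle can be run on the server proposed in [1, Section 5], whatever the plant does in the meantime. The stability result [1, Corollary 2] holds for every spatial warm start and thus remains valid under its original assumptions.

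### 4.2 Limitations

The piecewise quadratic structure and the choice of the stored states both matter.

**Theorem 10.** *(i) Let $J_N$ be finite, strongly convex, and twice continuously differentiable, but not necessarily piecewise quadratic. Then an exact memory exists if and only if $U^*$ is affine on $\mathcal X$.*

*(ii) Let Assumption 1 hold, let $n\ge2$, and suppose that $U^*$ is not affine on $\mathcal X$. Then every exact memory can be made inexact by adding two states with their optimal solutions.*

*Proof.* (i) If $U^*$ is affine, the vertices of $\mathcal X$ suffice. Conversely, let $S'$ be exact. The lower faces of $\operatorname{conv}\{(s,J_N^*(s)):s\in S'\}$ project onto finitely many polytopes that cover $\mathcal X$. Every convex combination of the data on one lower face solves (1), so $U^*$ is affine on each of these polytopes. By the implicit function theorem, $U^*$ is continuously differentiable. Its derivative is continuous and takes finitely many values on $\mathcal X$, and is therefore constant.

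(ii) Let $S'$ be exact. There are two $n$-simplices of $\mathcal T$ with a common facet and with different derivatives $K_\pm$ of $U^*$. Since $n\ge2$, we can choose $x\notin S'$ in the relative interior of this facet. Let $\nu$ be its unit normal pointing into the simplex with derivative $K_+$, and put $x_\pm=x\pm r\nu$.

The mean $p_0$ of the two one-sided gradients of $J_N^*$ at $x$ is a subgradient. Hence, for $s\in S'$,

$$J_N^*(s)-p_0^\top s\ge J_N^*(x)-p_0^\top x+\mu\|s-x\|^2 .$$

Moreover, $J_N^*(x_+)-J_N^*(x_-)=2rp_0^\top\nu+O(r^2)$. Thus, for some $p_r=p_0+O(r)\nu$, the function $J_N^*(s)-p_r^\top s$ takes the same value at $x_+$ and $x_-$. For small $r>0$, these are its only minimizers over $S'\cup\{x_\pm\}$.

The unique solution of (1) at $x$ then averages the two new entries, and its error is $\frac r2(K_+-K_-)\nu$. This is nonzero, because $K_+-K_-$ is nonzero and vanishes along the facet. $\square$

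The relaxed logarithmic barriers of [15], which are used for the linear scheme in [1], fall under (i). For a law that is not affine, the existence of an exact memory thus depends on how the constraints are encoded. Hard constraints and piecewise quadratic penalties always admit one, and these barriers never do.

### 4.3 Example: One saturated input

Let $N=1$ and $x^+=(x_1-u,0)$, with unit weights and the constraint $u\le0$. Then

$$J_1(u,x)=\|x\|^2+u^2+(x_1-u)^2,\qquad U^*(x)=\min\{x_1/2,0\}.$$

The polytope $\mathcal X=\{|x_1|+|x_2|/2\le1\}$ consists of two triangular regions. Their vertices $(-1,0)$, $(1,0)$, and $(0,\pm2)$ have optimal costs $3/2$, $2$, and $4$.

With these four entries, (1) represents the origin by $(\pm1,0)$ and returns $-1/4$ instead of $0$. The vertices of the explicit solution are therefore insufficient.

After the origin is added, $J_1^{\rm a}(x)=\max\{2x_1,-3x_1/2\}+2|x_2|$. Each of its four affine pieces lies within one region, so this memory is exact.

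Now add the state $(1/4,1)$ with its optimal cost $9/8$. At $(0,4/5)$, combining it with $(-1,0)$ costs $6/5$, whereas the best combination of states with $x_1=0$ costs $8/5$. Every solution of (1) must therefore use $(-1,0)$, and the warm start is negative instead of zero.

**Remark 11.** The admission test in [1, Section 5] compares a new cost with $J_N^{\rm a}$. It would accept the harmful point above, since $9/8$ is well below $J_1^{\rm a}(1/4,1)=5/2$. If one compares with the true cost $J_N(\Psi_{\rm sw}(x,\mathcal D),x)$ instead, which the controller already evaluates, an exact memory is never altered.

## 5 Conclusion and outlook

For strongly convex piecewise quadratic MPC problems, the convex hull warm start can represent the control law exactly with finitely many stored solutions. It can also learn the law uniformly from a finite limit set, with one optimizer iteration per sample and without learning the value function.

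Our choice of states uses the explicit partition, so it does not provide a cheaper way to compute that partition. The size bound is also very conservative, and we do not know whether its dependence on $\kappa$ is necessary. It remains open whether simple rules for inserting and deleting data can find an exact memory online.

## References

[1] L. Schwenkel, M. Gharbi, S. Trimpe, and C. Ebenbauer. Online learning with stability guarantees: A memory-based real-time model predictive controller. arXiv:1812.09582.

[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38, 2002.

[3] P. Patrinos and H. Sarimveis. Convex parametric piecewise quadratic optimization: Theory and algorithms. *Automatica*, 47, 2011.

[4] A. Bemporad and C. Filippi. An algorithm for approximate multiparametric convex programming. *Comput. Optim. Appl.*, 35, 2006.

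[5] F. Scibilia, S. Olaru, and M. Hovd. Approximate explicit linear MPC via Delaunay tessellation. In *Proc. European Control Conference*, 2009.

[6] C. N. Jones and M. Morari. Polytopic approximation of explicit model predictive controllers. *IEEE Trans. Automat. Control*, 55, 2010.

[7] S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[8] G. Pannocchia, J. B. Rawlings, and S. J. Wright. Fast, large-scale model predictive control by partial enumeration. *Automatica*, 43, 2007.

[9] A. B. Hempel, P. J. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control*, 60, 2015.

[10] N. A. Nguyen, M. Gulan, S. Olaru, and P. Rodriguez-Ayerbe. Convex lifting: Theory and control applications. *IEEE Trans. Automat. Control*, 63, 2018.

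[11] H. Edelsbrunner and T. S. Tan. An upper bound for conforming Delaunay triangulations. *Discrete Comput. Geom.*, 10, 1993.

[12] C. J. Bishop. Nonobtuse triangulations of PSLGs. *Discrete Comput. Geom.*, 56, 2016.

[13] M. Murphy, D. M. Mount, and C. W. Gable. A point-placement strategy for conforming Delaunay tetrahedralization. *Internat. J. Comput. Geom. Appl.*, 11, 2001.

[14] D. Cohen-Steiner, É. Colin de Verdière, and M. Yvinec. Conforming Delaunay triangulations in 3D. *Comput. Geom.*, 28, 2004.

[15] C. Feller and C. Ebenbauer. Relaxed logarithmic barrier function based model predictive control of linear systems. *IEEE Trans. Automat. Control*, 62, 2017.

## A Proofs

*Proof of Lemma 3.* Let $\sigma$ be spanned by $\tau$ and the support of $y$. Write $v=\sum_by_b\nu_b$ and $x=z+v$.

(i) The bounds on the affine coordinates of $x$ follow from (3). All its coordinates at vertices of $\sigma$ are positive, so $x$ lies in the relative interior of $\sigma$.

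(ii) Suppose that $x\in\mathcal N_\rho$ with $\dim\rho\ge j$. By (i), the vertices of $\tau$ carry the largest coordinates of $x$, with a strict gap to the rest. The same holds for $\rho$, so $\tau\subset\rho$. In particular, $\dim\rho=j$ forces $\rho=\tau$, which proves the last assertion.

It remains to examine membership in $\mathcal N_\rho$ for $\rho\supsetneq\tau$. The point $x$ lies in the open star of $\rho$ exactly when $y_b>0$ for all vertices $b$ of $\rho$ outside $\tau$. This depends only on the ray of $y$ and fails for $y=0$.

Assume that it holds, and let $P$ be the $\|\cdot\|_\sigma$-orthogonal projection onto the direction space of $\rho$. The projection of $x$ onto $\operatorname{aff}\rho$ is $z+Pv$. Thus $x\in\mathcal N_\rho$ is equivalent to

$$0<\|v-Pv\|_\sigma<\theta\min_{a\text{ vertex of }\rho}\lambda_a(z+Pv).\tag{8}$$

Since $\|Pv\|_\sigma\le t(y)$, the coordinates of $z+Pv$ exceed $7\delta(z)/8$ at the vertices of $\tau$ and are less than $\delta(z)/8$ at the others. The minimum in (8) is therefore attained outside $\tau$. Those coordinates vanish on $\operatorname{aff}\tau$, so they are linear in $v$ and independent of $z$. Hence (8) depends only on the ray of $y$.

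(iii) Let $g$ be the quadratic function on $\operatorname{aff}\sigma$ that agrees with $\varphi$ on $\sigma$. Since $\delta(z)>0$, we have $z\in\tau$, and

$$\varphi(x)=\varphi(z)+g'(z)v+\|v\|_\sigma^2 .$$

For a fixed vertex $a$ of $\tau$, orthogonality gives $g'(z)v-g'(a)v=2\langle z-a,v\rangle_\sigma=0$. We may therefore take $\beta(y)=-g'(a)v/2$. $\square$

*Proof of Lemma 4.* (i) The open star of $\tau$ is open in $\mathcal X$, and $z$ and $t(y)$ are continuous functions on it. Thus $\mathcal N_\tau$ is open in $\mathcal X$. It contains no vertex, since the carrier of each of its points strictly contains $\tau$.

(ii) Suppose that $0<d_{j+1}(x)\le\theta d_j(x)/(2n)$. Let $\tau$ be spanned by $j+1$ vertices with the largest coordinates, and write $x=[z,y]$. By (3),

$$0<t(y)\le\theta d_j(x)/2,\qquad\delta(z)\ge d_j(x)-\kappa t(y)>d_j(x)/2 .$$

Hence $x\in\mathcal N_\tau$. On $\Sigma_0$, each positive $d_{j+1}$ therefore exceeds $\theta d_j/(2n)$. The claim follows from $d_0\ge1/(n+1)$.

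(iii) Start at $x^*$. As long as the current point $x=[z,y]$ lies in some $\mathcal N_\tau$ with $\dim\tau\ge j$, replace it by $z$. Each replacement moves to a proper face of the current carrier. The procedure thus stays in $\sigma^*$ and reaches $\Sigma_j$ after at most $n$ steps.

By Lemma 3(i), a step has $\|\cdot\|_{\sigma^*}$-length

$$t(y)<\theta\delta(z)\le2\theta d_{\dim\tau}(x)\le2\theta d_j(x).$$

It increases $d_j$ by a factor of at most $1+2\kappa\theta$, and $(1+2\kappa\theta)^n\le2$. The total length is therefore at most $4n\theta d_j(x^*)$. The equality in (4) completes the proof. $\square$

*Proof of Corollary 7.* Let $\zeta\le\min\{1,r/2\}$. For every unit vector $v$, some vertex $s$ of $\mathcal X$ satisfies $v^\top(s-x)\ge r$. Hence some entry of suboptimality at most $1$ satisfies $v^\top(x_i-x)\ge r/2$. It follows that (1) is feasible.

A dual solution $p$ satisfies $J_N^{\rm a}(x,\mathcal D)+p^\top(x_i-x)\le J_i$ for all $i$. Taking $v$ in the direction of $p$ gives

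$$\|p\|\le\frac2r\Big(1+\max_{\mathcal X}J_N^*-\min_{\mathcal X}J_N^*\Big).$$

Thus $g(s)=J_N^*(s)-p^\top s$ has a Lipschitz constant $\Lambda$ on $\mathcal X$ that is independent of $x$, $\mathcal D$, and $\zeta$.

Consider an entry with $\pi_i>0$. Let $e_i$ be its suboptimality, and choose $s_i\in S$ within distance $\zeta$ of $x_i$. The entry minimizes $g(x_i)+e_i$ over $\mathcal D$, so

$$g(s_i)+e_i\le\min_Sg+(2\Lambda+1)\zeta .$$

In particular, $e_i\le(2\Lambda+1)\zeta$. If $(2\Lambda+1)\zeta\le\varepsilon_0$, Theorem 5 places all these $s_i$ in one simplex. Let $L$ be a Lipschitz constant of $U^*$ on $\mathcal X$. Since $\sum_i\pi_iU^*(s_i)=U^*(\sum_i\pi_is_i)$ and $\|\sum_i\pi_is_i-x\|\le\zeta$, we conclude that

$$\|\Psi_{\rm sw}(x,\mathcal D)-U^*(x)\|\le\sqrt{(2\Lambda+1)\zeta/\mu}+2L\zeta .\qquad\square$$
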